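\documentclass{article}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage[small]{caption}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage{tikz}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\dem}{dem}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cov}{cov}

\title{On the Approximability of Majority Illusion Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a social network is under majority illusion when most of its neighbours hold the opinion of the global minority. It is known to be NP-complete to decide whether a budget of edge additions, edge removals, or both can bring the fraction of such agents below $q$. We study how far this hardness extends to approximate solutions. For every rational $q\in(0,1)$ and each of the three kinds of editing, the minimum number of edits can be approximated within a factor of $2$, and is NP-hard to approximate within any smaller constant factor. If instead the budget must be respected, and its best use leaves $\ell$ of the $n$ agents under illusion, we show how to leave at most $8\sqrt{\ell n}$ in polynomial time. No constant multiple of $\ell$ can be guaranteed unless $\mathrm{P}=\mathrm{NP}$. Assuming also the Small-Set Expansion Hypothesis, the square-root bound is optimal up to a factor $O(\sqrt{\log(n/\ell)})$ when $\ell/n$ is a small constant.
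\end{abstract}

\section{Introduction}

People estimate the popularity of an opinion from the people they know. When the holders of a minority opinion are well connected, many of these estimates are wrong in the same direction. Lerman, Yan and Wu \cite{lerman} named this effect \emph{majority illusion}. It depends on who is connected to whom, so a platform can counter it by creating or hiding a few connections.

Grandi, Lisowski, Ramanujan and Turrini \cite{grandi22} formalised this task. They proved that, for every rational $q\in(0,1)$, it is NP-complete to decide whether a given number of edits can leave fewer than a $q$-fraction of the agents under illusion. This holds whether edges may be added, removed, or both. Dippel et al.\ \cite{dippel} then found that the cheapest way of freeing \emph{every} agent can be computed in polynomial time. The difficulty therefore lies in choosing whom to free, since well-chosen agents can share their edits. Figure~\ref{fig:share} shows the simplest case.

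\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.8,
  r/.style={circle,draw,fill=red!25,minimum size=5mm,inner sep=0pt},
  b/.style={circle,draw,fill=blue!60!black,minimum size=5mm,inner sep=0pt}]
\node[r] (u) at (0,1) {$u$}; \node[r] (v) at (0,0) {$v$};
\node[r] (x) at (2,1) {$x$}; \node[r] (x1) at (3,1) {};
\node[b] (x2) at (4,1) {};   \node[b] (x3) at (5,1) {};
\node[r] (y) at (2,0) {$y$}; \node[r] (y1) at (3,0) {};
\node[b] (y2) at (4,0) {};   \node[b] (y3) at (5,0) {};
\node[b] at (7,0.5) {}; \node[b] at (8,0.5) {}; \node[b] at (9,0.5) {};
\draw[thick] (u)--(v) (x)--(x1)--(x2)--(x3) (y)--(y1)--(y2)--(y3);
\end{tikzpicture}
\caption{Blue (dark) is the majority, and $u,v,x,y$ are under illusion. One edit frees both $u$ and $v$, whereas freeing $x$ and $y$ takes two.}\label{fig:share}
\end{figure}

Both results concern exact solutions. The first does not exclude an algorithm that overspends by one percent. The second says nothing about a budget that suffices for all but one percent of the agents. We ask how much has to be given up, in edits or in agents, to make partial elimination tractable.

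\paragraph{Our contribution.}
All our results hold for addition, for removal, and for both operations together. To our knowledge they are the first approximation bounds for these problems.

We first relax the budget, and show that the approximation threshold is exactly~$2$. A greedy algorithm uses at most twice the optimal number of edits (Theorem~\ref{thm:two}). For every rational $q\in(0,1)$ and every $\varepsilon>0$, achieving the factor $2-\varepsilon$ is NP-hard (Theorem~\ref{thm:hard}). Thus Theorems 2 and 3 of \cite{grandi22} extend to every factor below $2$ and, unless $\mathrm{P}=\mathrm{NP}$, no further. When removals are allowed, the hard networks have degrees bounded in terms of $\varepsilon$.

We then keep the budget and relax the requirement. If the budget suffices to leave only a $\mu$-fraction of the agents under illusion, we can leave at most an $8\sqrt{\mu}$-fraction in polynomial time (Theorem~\ref{thm:sqrt}). The theorem of Dippel et al.\ is the case $\mu=0$. Guaranteeing a constant multiple of $\mu$ is NP-hard (Theorem~\ref{thm:const}). Under the Small-Set Expansion Hypothesis, it is hard to do better than order $\sqrt{\mu/\log(1/\mu)}$ for small $\mu$ (Theorem~\ref{thm:sse}).

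\paragraph{Other related work.}
Three lines of research bear on these results.

\emph{Majority Illusion.} The journal version of \cite{grandi22} adds a parameterised analysis, including W[1]-hardness for elimination \cite{grandi25}. Which networks admit an illusion is studied in \cite{venema,schierreich}. Elimination has also been considered with other operations, namely changing opinions \cite{fioravantes,jana} and deleting agents \cite{mcinerney}.

\emph{Dense Subgraphs.} Choosing agents who can share edits resembles \textsc{Densest $k$-Subgraph}. The strong lower bounds for that problem in \cite{manurangsi,ghoshal} use assumptions beyond $\mathrm{P}\ne\mathrm{NP}$, and Rashkovits \cite{rashkovits} derives some constant gap from a gap problem for cuts. Theorem~\ref{thm:sse} is a direct transfer of the bound of Ghoshal and Lee \cite{ghoshal}. For Theorems~\ref{thm:hard} and~\ref{thm:const} we exploit a feature of illusions: an agent gains nothing from further edits once it is free. We therefore only have to exclude dense subgraphs of bounded maximum degree, and we can do so starting from \textsc{Label Cover}. Amini et al.\ \cite{amini} proved inapproximability for the smallest subgraph of a given minimum degree, but our application needs a gap in the average degree.

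\emph{Techniques.} Applying the density Hales--Jewett theorem to products of games is an idea of Verbitsky \cite{verbitsky}. Our use of many partial views of one tuple of constraints is in the spirit of the multilayered PCP of Dinur et al.\ \cite{dgkr}. That widely differing degrees can obstruct regular subgraphs goes back to Pyber, R\"odl and Szemer\'edi \cite{prs}. Theorem~\ref{thm:sqrt} is a robust algorithm in the sense introduced by Zwick \cite{zwick} for satisfiability.

\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes the model and states the tools that we use. Section~\ref{sec:budget} treats the number of edits, and Section~\ref{sec:req} the number of agents left under illusion. Section~\ref{sec:concl} lists open questions. The proof of Lemma~\ref{lem:sound} is in the appendix.

\section{Preliminaries}\label{sec:prelim}

A \emph{labelled social network} $(N,E,f)$ is a simple undirected graph on $n=|N|$ agents with a labelling $f$ of the agents as blue or red. We always assume that blue is the strict majority. The \emph{margin} of an agent is its number of blue neighbours minus its number of red neighbours. An agent is \emph{under illusion} if its margin is negative, and \emph{free} otherwise. The \emph{deficit} $\dfc(v)$ is minus the margin of $v$ if $v$ is under illusion, and $0$ otherwise. We write $I$ for the set of agents under illusion. The network is a \emph{$q$-majority illusion} if $|I|\ge qn$.

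\paragraph{Edits.}
An \emph{edit} adds or removes one edge, and we identify it with the unordered pair of its ends. The \emph{mode} (addition, removal or mixed) determines which edits are \emph{permitted}. An edit either \emph{helps} an end, raising its margin by one, or \emph{harms} it, lowering its margin by one.

\begin{center}
\begin{tabular}{lll}
\toprule
Ends & Addition & Removal\\
\midrule
both blue & helps both & harms both\\
both red & harms both & helps both\\
one of each & helps red, harms blue & helps blue, harms red\\
\bottomrule
\end{tabular}
\end{center}

The \emph{costly} agents are the red ones in addition mode and the blue ones in removal mode. In mixed mode no agent is costly. For a costly agent $u$, let $\Gamma(u)$ be the set of agents $v$ such that $\{u,v\}$ is a permitted edit helping $u$. By the table, such an edit harms $v$, and $v$ is not costly. Moreover, a permitted edit that harms a costly agent helps nobody. We put $\price(v)=2\dfc(v)$ if $v$ is costly and $\price(v)=\dfc(v)$ otherwise. The price of a set is the sum of the prices of its members.

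\begin{lemma}\label{lem:repair}
For every $S\subseteq N$ one can find in polynomial time at most $\price(S)$ permitted edits after which all members of $S$ are free. In mixed mode these edits harm nobody.
\end{lemma}

\begin{proof}
While some $v\in S$ is under illusion, we make an edit that lowers the current price of $S$ by at least one. The agent $v$ has a red neighbour. It also has a blue non-neighbour other than itself, because it has fewer blue neighbours than there are red agents, and there are fewer red agents than blue ones.

If $v$ is not costly, we remove an edge to a red neighbour when $v$ is red, and add an edge to a blue agent when $v$ is blue. This is permitted and helps both ends. If $v$ is costly, then $\Gamma(v)\neq\emptyset$ by the same observation, and we make any permitted edit that helps $v$. The price of $v$ falls by two, and that of the other end rises by at most one.
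\end{proof}

\paragraph{Tools.}
A \textsc{Label Cover} instance $\Phi$ consists of a biregular bipartite graph with sides $X,Y$ and a nonempty edge set $C$, an alphabet $\Sigma$, and a relation $\Pi_c\subseteq\Sigma^2$ for each \emph{constraint} $c\in C$. An assignment $X\cup Y\to\Sigma$ satisfies $c=(x,y)$ if the labels of $x$ and $y$ form a pair in $\Pi_c$. The \emph{value} of $\Phi$ is the largest fraction of constraints satisfied by an assignment.

\begin{fact}[\cite{almss,raz}; see \cite{feige} for regularity]\label{fact:lc}
For every $\zeta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\zeta$.
\end{fact}

Four words $w^0,w^1,w^2,w^3\in\{0,1,2,3\}^m$ form a \emph{line} if there is a nonempty $J\subseteq[m]$ such that the words agree outside $J$ and each $w^i$ has the letter $i$ throughout $J$. There are at most $5^m$ lines.

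\begin{fact}[Density Hales--Jewett theorem \cite{fk}]\label{fact:dhj}
For every $\eta>0$ there is an $m$ such that every set of at least $\eta 4^m$ words in $\{0,1,2,3\}^m$ contains a line.
\end{fact}

\begin{fact}[{\cite[Theorem 1.3]{alon}}]\label{fact:exp}
For every even $d\ge4$ there is an $n_0$ such that, for every $n'\ge n_0$, one can construct in time polynomial in $n'$ a $d$-regular graph on $n'$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt d$.
\end{fact}

\begin{fact}[{\cite{ej}; see \cite[Chapter 36]{schrijver}}]\label{fact:ej}
A $0/1$ integer linear program can be solved in polynomial time if every column of its constraint matrix has at most two nonzero entries, each equal to $\pm1$.
\end{fact}

\section{Relaxing the Budget}\label{sec:budget}

We study the optimisation version of the elimination problems of \cite{grandi22}, in each of the three modes.

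\begin{quote}
\textsc{Minimum $q$-Illusion Elimination}:\\
\textit{Input:} A $q$-majority illusion $(N,E,f)$.\\
\textit{Task:} Find a smallest set of permitted edits after which fewer than $qn$ agents are under illusion.
\end{quote}

For $1\le t\le |I|$, let $\opt(t)$ be the least number of permitted edits that lowers the number of agents under illusion by at least $t$. The optimum of the problem is then $\opt(t_q)$, where $t_q=|I|-\lceil qn\rceil+1$ is the \emph{requirement}. The upper bound rests on the fact that an edit has only two ends.

\begin{lemma}\label{lem:price}
If all members of $S\subseteq N$ are free after a set $F$ of permitted edits, then $\price(S)\le2|F|$.
\end{lemma}

\begin{proof}
Each $v\in S$ is helped by at least $\dfc(v)$ edits of $F$. Let $v$ charge each of them $2$ if it is costly, and $1$ otherwise. An edit that helps a costly agent helps nobody else, so no edit is charged more than $2$.
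\end{proof}

\begin{theorem}\label{thm:two}
In each mode, given $1\le s\le t\le|I|$, one can find in polynomial time at most $\frac{2s}{t}\opt(t)$ permitted edits that lower the number of agents under illusion by at least $s$. In particular, \textsc{Minimum $q$-Illusion Elimination} has a $2$-approximation.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:price}, some $t$ members of $I$ have total price at most $2\opt(t)$. So the set $S$ of the $s$ cheapest members of $I$ has price at most $\frac{2s}{t}\opt(t)$. Apply Lemma~\ref{lem:repair} to $S\cup(N\setminus I)$.
\end{proof}

This algorithm makes no attempt to share edits. We now show that it is nevertheless optimal, for every ratio $s/t$. We encode a \textsc{Label Cover} instance as a graph whose edges stand for the edits that can be shared, and then build a social network around this graph.

\paragraph{Constants.}
Fix $\varepsilon\in(0,\frac14]$. Put $\eta=\varepsilon^2/5$, take $m$ from Fact~\ref{fact:dhj}, and put
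\[
D=4^m,\qquad \gamma=\eta^2/5^m,\qquad \theta=\gamma^2/3,\qquad \zeta=\theta^5/4 .
\]
Take $\Sigma$ from Fact~\ref{fact:lc} and put $\rho=|\Sigma|^{2m}$. Finally, choose an even integer $d\ge9\rho^4/\eta^2$, take $n_0$ from Fact~\ref{fact:exp}, and put $\tau=Dd$. All these numbers depend only on $\varepsilon$.

\paragraph{Positions and words.}
Let $\Phi$ be an instance over $\Sigma$. A \emph{position} is a tuple $p=(c_1,\dots,c_m,z)\in C^m\times[n_0]$. Let $M$ be the number of positions, and put $k=2DM$. An \emph{answer} at $p$ is an element $\alpha$ of $\Pi_{c_1}\times\dots\times\Pi_{c_m}$, so there are at most $\rho$ answers at $p$.

A word $w\in\{0,1,2,3\}^m$ shows part of a position and part of an answer. In a coordinate with constraint $c=(x,y)$ and pair $(a,a')\in\Pi_c$, it shows the following.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Letter & $0$ & $1$ & $2$ & $3$\\
\midrule
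Shown of the position & nothing & $c$ & $x$ & $y$\\
Shown of the answer & nothing & nothing & $a$ & $a'$\\
\bottomrule
\end{tabular}
\end{center}

We write $p|_w$ and $\alpha|_w$ for the tuples shown. The last entry of $p$ is never shown. The number $K_w$ of possible values of $p|_w$ is a product with a factor $1$, $|C|$, $|X|$ or $|Y|$ for each letter $0$, $1$, $2$ or $3$ of $w$, respectively. The positions with a given value of $p|_w$ form a \emph{$w$-class}. By biregularity, every $w$-class has size $M/K_w\ge n_0$. Let $G_w$ be the graph on all positions obtained by placing a graph from Fact~\ref{fact:exp} on each $w$-class.

\paragraph{Encoding of an instance.}
The \emph{encoding} of $\Phi$ is the following bipartite graph $H$.
\begin{itemize}
\item There is an \emph{upper vertex} $(p,\alpha,i)$ for each position $p$, answer $\alpha$ at $p$, and $i\in[D]$.
\item There is a \emph{lower vertex} $(w,p',\sigma)$ for each word $w$, position $p'$, and tuple $\sigma$ with one label for each letter $2$ or $3$ of $w$.
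\item These two vertices are adjacent if $pp'$ is an edge of $G_w$ and $\sigma=\alpha|_w$.
\end{itemize}
Upper vertices have degree exactly $\tau$, and lower vertices have degree at most $\rho\tau$. The graph has at most $\rho k$ vertices and can be built in polynomial time.

The edges that join one lower vertex to upper vertices with the same $p$ and $i$ form a \emph{bundle}. The bundles partition the edges of $H$. Each has at most $\rho$ edges, and each lower vertex has at most $\tau$ bundles.

\begin{lemma}\label{lem:complete}
If $\Phi$ has value $1$, then $H$ has a $\tau$-regular subgraph on $k$ vertices that contains at most one edge of each bundle.
\end{lemma}

\begin{proof}
Fix a satisfying assignment, and let $\alpha_p$ be the answer that it gives at $p$. Take the $DM$ upper vertices $(p,\alpha_p,i)$ and the $DM$ lower vertices $(w,p',\alpha_{p'}|_w)$. A word shows a label only together with its vertex, so $\alpha_p|_w=\alpha_{p'}|_w$ whenever $pp'$ is an edge of $G_w$. Hence every chosen vertex has exactly $Dd$ chosen neighbours. Only one answer is chosen at each position, so at most one edge of each bundle is used.
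\end{proof}

\begin{lemma}\label{lem:sound}
If $\Phi$ has value at most $\zeta$, then every subgraph of $H$ with at most $k/\varepsilon$ vertices and maximum degree at most $\tau$ has fewer than $\varepsilon k\tau$ edges.
\end{lemma}

The full proof is in the appendix, and its idea is as follows. Given a counterexample, we find a set of upper vertices and a line such that, for all four words $w$ of the line, the set shows about $K_w$ different pairs $(p|_w,\alpha|_w)$. The bound on the number of vertices rules out many more pairs, and the bound on the degree rules out many fewer. The letter $1$ then forces the set to involve many constraints, the letters $2$ and $3$ allow it few labels per vertex, and the letter $0$ lets us fix the remaining coordinates. This yields a good assignment.

\paragraph{Red and blue hosts.}
We next turn graphs into social networks.

\begin{definition}[Host]
Let $G$ be a graph in which each vertex $v$ has an integer \emph{demand} $\dem(v)\ge0$. A labelled social network with $V(G)\subseteq N$ is a \emph{host} of $G$ in a given mode if
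\begin{enumerate}
\item every $v\in V(G)$ has margin $-\dem(v)$;
\item every edge of $G$ is a permitted edit that helps both its ends;
\item no other permitted edit helps both a vertex of $G$ and a second member of $V(G)\cup I$.
\end{enumerate}
The host is \emph{exact} if $I\subseteq V(G)$.
\end{definition}

Let $G$ have $\nu$ vertices and largest demand $\Delta$. For the removal and mixed modes we use the \emph{red host}. Colour $G$ red. Attach to each vertex $v$ a number $\deg_G(v)$ of pendant paths coloured blue--blue, and $\dem(v)$ pendant paths coloured red--blue--blue, reading away from $v$. Add $\nu+1$ isolated blue agents. Then blue is the majority, $v$ has margin $-\dem(v)$, and all new agents are free. An edit that helps both $v$ and a second agent removes an edge between red agents. Hence this is an exact host.

For the addition mode we use the \emph{blue host}. Colour the complement of $G$ blue. Add a \emph{pool} of $\nu+2\Delta+1$ red agents, and join each $v$ to $\nu-1-\deg_G(v)+\dem(v)$ of them. Add $2\Delta+2$ isolated blue agents. Again blue is the majority, $v$ has margin $-\dem(v)$, and all new agents are free. An edit that helps both $v$ and a second agent adds an edge between blue agents, so this is also an exact host.

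\paragraph{Padding.}
As in \cite{grandi22}, we reach a prescribed fraction $q$ by adding agents who are not worth freeing.

\begin{lemma}\label{lem:pad}
Let $q\in(0,1)$ be rational, and give every vertex of $H$ demand $\tau$. In each mode one can build in polynomial time a host of $H$ with $t_q=k$ and $n=O(k)$, in which every member of $I\setminus V(H)$ has deficit at least $2\tau$. In the removal and mixed modes its maximum degree is bounded in terms of $\varepsilon$.
\end{lemma}

\begin{proof}
Start with the red or blue host, which has $n_1=O(k)$ agents. We first show how to add agents under illusion.

To the red host we add disjoint copies of the following gadget. Take a red clique on $8\tau$ agents, split it into four equal groups, and join each group completely to its own $4\tau$ new blue agents. The gadget has $16\tau$ blue agents, each of deficit $2\tau$, and its red agents have deficit $4\tau-1$.

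To the blue host we add $a$ blue agents and $a$ red pool agents, for some $a\geq 1$, and join all $2a$ of them to all of $V(H)$. We then make the pool a clique and join it completely to the $a$ new blue agents. The margins in $V(H)$ do not change. Every pool agent and every new blue agent has at most $\nu+a$ blue neighbours and at least $\nu+a+2\tau$ red ones.

In both cases the result is a host with a blue majority and the required deficits. Once at least $(k+n_1)/(1-q)$ agents have been added, we have $t_q\ge |I|-qn\ge k$. Now add isolated blue agents one at a time. Each lowers $t_q$ by $0$ or $1$, so we can stop at $t_q=k$. At that point $qn\le|I|=O(k)$.
\end{proof}

We can now prove that Theorem~\ref{thm:two} cannot be improved.

\begin{theorem}\label{thm:hard}
Fix a mode, a rational $q\in(0,1)$ and $\varepsilon\in(0,\frac14]$. Given a $q$-majority illusion and an integer $\beta$, it is NP-hard to distinguish between the following cases:
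\begin{enumerate}
\item[(i)] $\opt(t_q)\le\beta$;
\item[(ii)] $\opt(s)>2\,(s/t_q-\varepsilon)\,\beta$ for all $1\le s\le t_q$.
\end{enumerate}
In the removal and mixed modes this holds on networks whose degrees are bounded in terms of $\varepsilon$. In particular, \textsc{Minimum $q$-Illusion Elimination} is NP-hard to approximate within any constant factor smaller than $2$.
\end{theorem}

\begin{proof}
Given $\Phi$, take the network of Lemma~\ref{lem:pad} and $\beta=k\tau/2$. If $\Phi$ has value $1$, edit the $\beta$ edges of the subgraph in Lemma~\ref{lem:complete}. This frees $k=t_q$ agents and harms nobody, so (i) holds.

Let $\Phi$ have value at most $\zeta$, and let a set $F$ of permitted edits lower the number of agents under illusion by at least $s\le k$. Choose $s$ members of $I$ that are freed by $F$. A chosen agent in $V(H)$ charges $1$ to each of $\tau$ edits that help it. A chosen agent outside $V(H)$ charges $\frac12$ to each of $2\tau$ edits that help it. The total charge is $s\tau$.

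By the third property of a host, an edit is charged more than $1$ only if it is an edge of $H$ charged by both ends. These edges form a subgraph of $H$ with at most $k$ vertices and maximum degree at most $\tau$. By Lemma~\ref{lem:sound} there are fewer than $\varepsilon k\tau$ of them. Hence $|F|>s\tau-\varepsilon k\tau=2(s/k-\varepsilon)\beta$, which is (ii). The theorem follows from Fact~\ref{fact:lc}.
\end{proof}

The hard instances have $t_q=\Omega(n)$. So for some $\delta>0$ depending on $q$ and $\varepsilon$, in case (ii) even bringing the fraction below $q+\delta$ takes more than $(2-4\varepsilon)\beta$ edits.

\section{Relaxing the Requirement}\label{sec:req}

We now treat the budget as a hard limit.

\begin{quote}
\textsc{Minimum Residual Illusion}:\\
\textit{Input:} A labelled social network $(N,E,f)$ and a budget $\beta\in\mathbb N$.\\
\textit{Task:} Make at most $\beta$ permitted edits so that as few agents as possible are under illusion.
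\end{quote}

Let $\ell^*$ denote the optimum. Theorem~\ref{thm:two} achieves about half of the best possible decrease within the budget, which may leave half of the agents under illusion even when $\ell^*=1$. To do better, we choose a set of agents to give up on and solve the rest exactly. For $T\subseteq N$, let $\cost(T)$ be the least number of permitted edits after which all agents outside $T$ are free. The case $T=\emptyset$ of the next lemma is the theorem of Dippel et al.\ \cite{dippel}, who also use matching theory.

\begin{lemma}\label{lem:cost}
A set of edits attaining $\cost(T)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Take a $0/1$ variable for each permitted edit, and minimise their sum subject to every agent outside $T$ ending with a nonnegative margin. Each variable occurs only in the constraints of its two ends, with coefficient $\pm1$. The program is feasible by Lemma~\ref{lem:repair}, and Fact~\ref{fact:ej} applies.
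\end{proof}

\paragraph{Choosing whom to give up on.}
Let $1\le\ell\le n/64$ be a guess for $\ell^*$. Put $g=\lceil\frac13\sqrt{n/\ell}\,\rceil$ and $s=(4g+1)\ell$. We form three kinds of sets.
\begin{itemize}
\item The set $A$ consists of the $s$ agents of largest deficit. Let $U$ be the set of costly agents outside $A$.
\item The set $B$ is built in $s$ steps, each adding a new agent that most increases
\[
\cov(B)=\sum_{u\in U}\min\{\dfc(u),\,|\Gamma(u)\cap B|\}.
\]
Its members will absorb the harm that comes from helping costly agents.
\item The sets $N_1,\dots,N_g$ form any partition of $N$ into parts of size at most $\lceil n/g\rceil$.
\end{itemize}
Put $T_j=A\cup B\cup N_j$. Since $\ell\le\sqrt{\ell n}/8$, we have
\begin{equation}\label{eq:size}
|T_j|\le 2s+\lceil n/g\rceil\le\tfrac{17}{3}\sqrt{\ell n}+11\ell<8\sqrt{\ell n}\le n .
\end{equation}
In particular $s<n$, so $A$ and $B$ exist.

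\begin{lemma}\label{lem:exchange}
If $\ell^*\le\ell$, then $\cost(T_j)\le\beta$ for some $j$.
\end{lemma}

\begin{proof}
Let $h_1$ be the smallest deficit in $A$. Let $h_2$ be the largest increase of $\cov(B)$ that one further agent would give, and put $h=\max\{h_1,h_2\}$. Call $u\in U$ \emph{covered} if $|\Gamma(u)\cap B|\ge\dfc(u)$. Each $v\notin B$ then lies in $\Gamma(u)$ for at most $h_2$ uncovered agents $u\in U$. The increase offered by an agent can only fall as $B$ grows, so each of the $s$ steps gained at least $h_2$. Therefore
\begin{equation}\label{eq:cov}
\sum_{u\in U}\dfc(u)\ge\cov(B)\ge sh_2 .
\end{equation}

Take a set $L$ of at most $\ell$ agents and a set $F$ of at most $\beta$ permitted edits after which all agents outside $L$ are free. We may assume that
\begin{enumerate}
\item[(a)] every edit of $F$ helps both its ends or helps a costly agent;
\item[(b)] a costly agent $u$ lies in exactly $\dfc(u)$ edits if $u\notin L$, and in none if $u\in L$.
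\end{enumerate}
In the addition and removal modes both properties hold once $F$ is minimal under inclusion. In mixed mode (b) is vacuous, and (a) is obtained as follows (compare \cite[Lemma 3]{dippel}). Delete all edits that harm somebody. Each of them helped at most one agent, so Lemma~\ref{lem:repair} frees $N\setminus L$ again with at most as many harmless edits.

We now change $F$ in three steps.

\emph{Redirecting.} For every covered $u\in U\setminus L$, replace its edits by $\dfc(u)$ edits whose other ends are in $\Gamma(u)\cap B$. This preserves (a), (b), the size of $F$, and the number of edits helping each agent. No margin outside $B$ decreases.

\emph{Saving.} Call an edit of $F$ \emph{spare} if it helps at most one agent outside $A$. Each member of $A\setminus L$ is helped by at least $h_1$ edits, which gives at least $(s-\ell)h_1/2$ spare edits. The edits of the agents in $U\setminus L$ are also spare. By (b) and \eqref{eq:cov} there are at least $sh_2-\ell h_1$ of those. Using the first count if $h=h_1$ and the second otherwise, we find at least $(s-\ell)h/2=2g\ell h$ spare edits.

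For each spare edit there is a $j$ such that it helps only members of $T_j$. So we can fix a $j$ for which at least $2\ell h$ edits help only members of $T_j$. Delete all edits with this property. No margin outside $T_j$ decreases.

\emph{Repairing.} Let $v\notin T_j$ be under illusion now. Then $v\in L$, and its deficit in the original network was at most $h_1$. If $v$ is costly, no edit harms it, so its current price is at most $2h$. Otherwise, by (a), an edit harming $v$ helps a costly agent $u$ with $v\in\Gamma(u)$. This $u$ is not in $L$ by (b), it is not in $A$ because such edits were deleted, and it is not covered because $v\notin B$. So at most $h_2$ edits harm $v$, and its current price is at most $h_1+h_2\le2h$.

By Lemma~\ref{lem:repair}, at most $2\ell h$ further edits free all of $N\setminus T_j$. This is no more than the number saved.
\end{proof}

\begin{theorem}\label{thm:sqrt}
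In each mode there is a polynomial-time algorithm for \textsc{Minimum Residual Illusion} that respects the budget and leaves at most $8\sqrt{\ell^*n}$ agents under illusion.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cost} to $T=\emptyset$ and to all the sets $T_j$ for all guesses $\ell$. Among these solutions and the empty set of edits, return the best one that respects the budget. If $\ell^*=0$, then $T=\emptyset$ succeeds. If $\ell^*>n/64$, the bound is trivial. In the remaining case use Lemma~\ref{lem:exchange} and \eqref{eq:size} with $\ell=\ell^*$.
\end{proof}

For the lower bounds we return to hosts. A set of edges of $G$ \emph{serves} a vertex $v$ if at least $\dem(v)$ of them are incident with $v$.

\begin{lemma}\label{lem:serve}
Consider an exact host of a graph $G$ with $\dem(v)\le\deg_G(v)$ for all $v$. Editing a set of edges of $G$ leaves under illusion only the vertices that it does not serve. Conversely, if a set $F$ of permitted edits leaves the set $T$ under illusion, then some set of at most $|F|$ edges of $G$ serves all of $V(G)\setminus T$.
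\end{lemma}

\begin{proof}
The first claim is immediate from the definition. For the second, let each $v\in V(G)\setminus T$ mark $\dem(v)$ edits of $F$ that help it. The edits marked twice are edges of $G$, and we keep them. If $v$ marked $r$ further edits, we take $r$ further edges of $G$ at $v$, which exist because $\dem(v)\le\deg_G(v)$.
\end{proof}

\paragraph{Bundle gadgets.}
We turn the encoding $H$ into a graph $H'$. Consider a bundle that joins a lower vertex $v$ to upper vertices $u_1,\dots,u_r$, where $1\le r\le\rho$. Replace it by a \emph{bundle gadget} with two new vertices $z,z'$, the $r+1$ \emph{outer} edges $u_1z,\dots,u_rz,z'v$, and the \emph{inner} edge $zz'$. The demand of a vertex of $H'$ is the number of outer edges at it. Thus $\dem(z)=r$, $\dem(z')=1$, and a vertex of $H$ is served only if all its edges in $H'$ are taken. The graph $H'$ has $O(k)$ vertices and bounded degree.

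\begin{theorem}\label{thm:const}
For every $K\ge1$ there is a $\mu_0>0$ such that, in each mode and for every rational $\mu\in(0,\mu_0]$, it is NP-hard to distinguish $\ell^*\le\mu n$ from $\ell^*>K\mu n$.
\end{theorem}

\begin{proof}
Build $H'$ with $\varepsilon=1/(4K)$ and take its red or blue host. The host has $O(k)$ agents, so for small $\mu$ we can add isolated blue agents until $n=\lceil k/\mu\rceil$. Then $k\le\mu n\le2k$. Let $\beta$ be the number of outer edges minus $k\tau/2$.

Suppose that $\Phi$ has value $1$, and start from the set of all outer edges. For each edge $u_iv$ of the subgraph in Lemma~\ref{lem:complete}, replace $u_iz$ and $z'v$ by $zz'$ in its gadget. These $k\tau/2$ gadgets are distinct. We obtain $\beta$ edges that serve all vertices outside the subgraph, so $\ell^*\le k\le\mu n$ by Lemma~\ref{lem:serve}.

Suppose that $\Phi$ has value at most $\zeta$ and yet $\ell^*\le K\mu n$. By Lemma~\ref{lem:serve}, a set $F'$ of at most $\beta$ edges serves all vertices outside a set $T$ with $|T|\le k/\varepsilon$. Say that a gadget \emph{saves} $r+1$ minus the number of its edges in $F'$. The total saving is at least $k\tau/2$.

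At most $k/\varepsilon$ gadgets have $z$ or $z'$ in $T$. Together they save at most $(\rho+1)k/\varepsilon\le\varepsilon k\tau$, by the choice of $d$. In any other gadget $F'$ has at least $r$ edges at $z$, so the saving is at most one. If it is one, then $z'v\notin F'$. Hence $zz'\in F'$, and so $u_iz\notin F'$ for some $i$. This forces $u_i,v\in T$.

Choose one such edge $u_iv$ of $H$ from each of these gadgets. The chosen edges lie inside $T$ and in distinct bundles, so they form a subgraph of maximum degree at most $\tau$. By Lemma~\ref{lem:sound} there are fewer than $\varepsilon k\tau$ of them. The total saving is thus below $2\varepsilon k\tau\le k\tau/2$, a contradiction.
\end{proof}

\paragraph{The square root.}
Our last result is the only one that assumes the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer \cite{rs}. We use it through the following theorem.

\begin{fact}[Ghoshal and Lee \cite{ghoshal}]\label{fact:gl}
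Assume SSEH. There is a constant $c_0$ such that, for every sufficiently small constant $\mu>0$, it is NP-hard to find $\mu\nu$ vertices of a $\nu$-vertex graph that span at least $c_0\,\mu\log(1/\mu)$ times the largest possible number of edges.
\end{fact}

\begin{theorem}\label{thm:sse}
Assume SSEH and $\mathrm{P}\ne\mathrm{NP}$. There is a constant $c>0$ such that the following holds in each mode and for every sufficiently small constant $\mu>0$. No polynomial-time algorithm respects the budget and leaves at most $c\sqrt{\mu/\log(1/\mu)}\cdot n$ agents under illusion on all instances with $\ell^*\le\mu n$.
\end{theorem}

\begin{proof}
Suppose that an algorithm leaves at most $\xi n$ agents on these instances, where $\xi=c\sqrt{\mu/\log(1/\mu)}\ge\mu$. Let $G$ be a graph on $\nu$ vertices, and let $e^*$ be the largest number of edges spanned by $\kappa=\mu\nu\ge2$ of them. Put $\dem(v)=\deg_G(v)$. In addition mode take the blue host. In the other modes colour $G$ red and add $\nu+1$ isolated blue agents, which for these demands is already an exact host. In both cases $\nu\le n\le6\nu$.

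We try all budgets up to $|E(G)|$, and so in particular $\beta=|E(G)|-e^*$. For this budget $\ell^*\le\kappa\le\mu n$, since we may edit all edges not spanned by an optimal set. The algorithm therefore leaves under illusion a set $T$ of at most $6\xi\nu$ vertices of $G$. By Lemma~\ref{lem:serve}, at most $\beta$ edges of $G$ have an end outside $T$, so $T$ spans at least $e^*$ edges.

If $|T|\le\kappa$, we extend $T$ to an optimal set. Otherwise we repeatedly delete a vertex of minimum degree until $\kappa$ vertices remain. This keeps at least a fraction
\[
\frac{\kappa(\kappa-1)}{|T|(|T|-1)}\ge\frac{\mu^2}{72\,\xi^2}=\frac{\mu\log(1/\mu)}{72\,c^2}
\]
of the edges. For small $c$ this contradicts Fact~\ref{fact:gl}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Unless $\mathrm{P}=\mathrm{NP}$, the best constant approximation factor for the number of edits in partial illusion elimination is exactly $2$. With a fixed budget, the fraction of agents left under illusion can be kept to the order of the square root of the optimal fraction, and under SSEH the exponent $\frac12$ is best possible. Several questions remain.

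\begin{itemize}
\item Theorems~\ref{thm:sqrt} and~\ref{thm:sse} differ by a factor of order $\sqrt{\log(1/\mu)}$. We do not know which of them can be improved.
\item It is open whether the optimality of the exponent $\frac12$ follows from $\mathrm{P}\ne\mathrm{NP}$ alone.
\item The degree bound in Theorem~\ref{thm:hard} comes from the density Hales--Jewett theorem and is very large. The best factor for networks of a given small degree is unknown.
\item Our hard instances for the addition mode are dense. In a sparse network most pairs of blue agents can be joined, so better guarantees may be possible there.
\end{itemize}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:sound}}

Let $F$ be a subgraph of $H$ with maximum degree at most $\tau$ and at least $\varepsilon k\tau$ edges, on a vertex set $S$ with $|S|\le k/\varepsilon$. We show that $\Phi$ has value at least $\theta^5/2>\zeta$.

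Let $U$ be the set of upper vertices in $S$. The \emph{$w$-view} of an upper vertex $(p,\alpha,i)$ is the pair $(p|_w,\alpha|_w)$. The lower vertices $(w,p',\sigma)$ with given $w$, $p'|_w$ and $\sigma$ form a \emph{cloud} of the word $w$, which has size $M/K_w$. An upper vertex $u$ has $d$ neighbours with word $w$. They all lie in one cloud, the \emph{$w$-cloud} of $u$. Two upper vertices have the same $w$-cloud exactly when they have the same $w$-view. A cloud is \emph{heavy} if at least an $\eta$-fraction of it lies in $S$, and \emph{light} otherwise.

\paragraph{Light clouds meet few edges.}
Consider a light cloud with word $w$, $w$-class $P$ and tuple $\sigma$. For $p\in P$, let $\varphi(p)\le D\rho$ be the number of vertices $(p,\alpha,i)\in U$ with $\alpha|_w=\sigma$. Let $\psi(p)$ be $1$ if $(w,p,\sigma)\in S$ and $0$ otherwise. The number of edges of $H$ between $U$ and the part of the cloud in $S$ is $\varphi^{\top}\mathbf A\psi$, where $\mathbf A$ is the adjacency matrix of $G_w$ on $P$. The eigenvalue bound gives
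\[
\varphi^{\top}\mathbf A\psi\le\frac{d}{|P|}\|\varphi\|_1\|\psi\|_1+3\sqrt d\,\|\varphi\|_2\|\psi\|_2
\le\eta d\,\|\varphi\|_1+3\sqrt d\,D\rho\,|P| .
\]
Over the clouds of one word, the numbers $\|\varphi\|_1$ sum to $|U|$, and the numbers $|P|$ sum to at most $\rho M$. Also $3\sqrt d\,\rho^2\le\eta d$. Summing over the $D$ words, the number of edges of $F$ that meet light clouds is at most
\[
D\,(\eta d\,|U|+\eta d\,DM)=\eta\tau\,(|U|+k/2)\le2\eta k\tau/\varepsilon .
\]

\paragraph{Finding a line.}
Call a word $w$ \emph{good} for $u\in U$ if the $w$-cloud of $u$ is heavy and $F$ has at least $\eta d$ edges from $u$ to it. We discard the following edges of $F$.
\begin{enumerate}
\item The edges that meet light clouds. There are at most $2\eta k\tau/\varepsilon$ of them.
\item The edges from $u$ to its $w$-cloud, whenever $F$ has fewer than $\eta d$ of them. In total there are at most $|U|\cdot D\cdot\eta d\le\eta k\tau/\varepsilon$.
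\item The remaining edges at those $u\in U$ that have fewer than $\eta D$ good words. These edges all belong to good words, so there are at most $|U|\cdot\eta D\cdot d\le\eta k\tau/\varepsilon$.
\end{enumerate}
Since $4\eta/\varepsilon=4\varepsilon/5$, at least $\varepsilon k\tau/5\ge\eta k\tau$ edges survive. Upper vertices have degree $\tau$ in $H$, so at least $\eta k$ members of $U$ have at least $\eta D$ good words.

By Fact~\ref{fact:dhj}, each of these vertices has a line of good words. Hence there are a line $w^0,w^1,w^2,w^3$ and a set $W\subseteq U$ with $|W|\ge\eta k/5^m$ such that all four words are good for every member of $W$. Let $J$ be the set of coordinates in which the four words differ.

\paragraph{Counting views.}
For a word $w$ of the line, let $V_w$ be the set of $w$-views of the members of $W$. We claim that
\begin{equation}\label{eq:views}
\gamma K_w\le|V_w|\le K_w/\gamma .
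\end{equation}
The $|V_w|$ corresponding clouds are disjoint and heavy, so $|V_w|\cdot\eta M/K_w\le|S|\le2DM/\varepsilon$. This gives the upper bound, because $2D/(\varepsilon\eta)\le5^m/\eta^2=1/\gamma$.

On the other hand, these clouds receive at least $|W|\,\eta d$ edges of $F$. As $F$ has maximum degree at most $\tau$, each of them receives at most $\tau M/K_w$. Therefore
\[
|V_w|\ge\frac{|W|\,\eta d\,K_w}{\tau M}\ge\frac{\eta^2k\,K_w}{5^mDM}=2\gamma K_w .
\]

\paragraph{Fixing the other coordinates.}
Put $K=K_{w^0}$. The numbers $K_{w^1}$, $K_{w^2}$ and $K_{w^3}$ are $K|C^J|$, $K|X^J|$ and $K|Y^J|$. For $z\in V_{w^0}$, consider the members of $W$ with $w^0$-view $z$, and record what the other three words show of them in the coordinates of $J$. This gives sets
\[
C_z\subseteq C^J,\qquad X_z\subseteq X^J\times\Sigma^J,\qquad Y_z\subseteq Y^J\times\Sigma^J .
\]
A view under $w^1$, $w^2$ or $w^3$ is precisely some $z$ together with an element of $C_z$, $X_z$ or $Y_z$, respectively. So \eqref{eq:views} yields
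\[
\sum_{z}\frac{|C_z|}{|C^J|}\ge\gamma K
\qquad\text{and}\qquad
\sum_{z}\Bigl(1+\frac{|X_z|}{|X^J|}+\frac{|Y_z|}{|Y^J|}\Bigr)\le\frac{3K}{\gamma}.
\]
Hence for some $z$ the term of the first sum is at least $\gamma^2/3=\theta$ times the term of the second. The former is at most $1$, so for this $z$
\begin{equation}\label{eq:lists}
\frac{|C_z|}{|C^J|}\ge\theta
\qquad\text{and}\qquad
\frac{|X_z|}{|X^J|}+\frac{|Y_z|}{|Y^J|}\le\frac1\theta .
\end{equation}

\paragraph{Extracting an assignment.}
Give each $\mathbf x\in X^J$ the list $\Lambda(\mathbf x)=\{\mathbf a:(\mathbf x,\mathbf a)\in X_z\}$, and define $\Lambda(\mathbf y)$ for $\mathbf y\in Y^J$ from $Y_z$ in the same way. Let $\mathbf c\in C^J$ be uniformly random, with tuples of ends $\mathbf x$ and $\mathbf y$. By biregularity each of these two tuples is uniformly distributed. By \eqref{eq:lists} and Markov's inequality, $|\Lambda(\mathbf x)|+|\Lambda(\mathbf y)|$ exceeds $2/\theta^2$ with probability at most $\theta/2$. So with probability at least $\theta/2$ we have both $\mathbf c\in C_z$ and $|\Lambda(\mathbf x)|\cdot|\Lambda(\mathbf y)|\le\theta^{-4}$.

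Each $\mathbf c\in C_z$ comes from a member of $W$ with $w^0$-view $z$. The answer of this vertex puts into $\Lambda(\mathbf x)$ and $\Lambda(\mathbf y)$ two tuples of labels that together satisfy all constraints of $\mathbf c$. Choose an element of every nonempty list uniformly and independently, and choose arbitrary labels where the list is empty. Taking expectations, we obtain maps $X^J\to\Sigma^J$ and $Y^J\to\Sigma^J$ that satisfy all constraints of $\mathbf c$ for at least a $\theta^5/2$-fraction of the tuples $\mathbf c\in C^J$.

Finally, pick $j\in J$. By averaging, the constraints in the other coordinates of $J$ can be fixed so that this fraction is still at least $\theta^5/2$. The $j$th labels given by the two maps then depend only on the $j$th vertices. They define an assignment $X\cup Y\to\Sigma$ that satisfies at least a $\theta^5/2$-fraction of $C$. \qed

\end{document}
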